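# WHEN MEAN AGGREGATION CAN COUNT: A SHARP NOISE THRESHOLD FOR LEARNED MESSAGES AND DEEP GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mean of categorical messages reveals how many messages were averaged, but a small amount of noise can erase this signal. We ask how much better a GNN can do when it chooses its own messages, and we obtain a sharp answer. Let degrees be Poisson with mean $\lambda$, let messages lie in the unit ball, and add Gaussian noise of standard deviation $\tau$ to every aggregate. For one layer of growing width $d$, the largest recoverable fraction of degree information falls from one to zero at
$$\tau=\frac{\sqrt{\log\min(d,\sqrt\lambda)}}{2\pi\lambda}.$$
For $L$ layers of unrestricted width on an undirected Poisson tree, the transition occurs at $\tau=\sqrt{L\log\lambda}/(2\sqrt2\,\pi\lambda)$. Above this level, no choice of message and update functions lets a node predict, asymptotically better than chance, whether its degree exceeds $\lambda$. Below it, rare one-hot messages and a sinusoidal readout recover asymptotically all degree information. The arithmetic signal in categorical proportions is therefore the most noise-tolerant way to count through a mean, including the leading constant.

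## 1 INTRODUCTION

A node that averages its incoming messages is not told how many there were. It may still infer that number, because an average of $N$ one-hot vectors lies on a grid of spacing $1/N$. Anonymous (2026) showed that this grid carries asymptotically all Fisher information about expected degree. For a fixed categorical distribution, they also showed that noise above the grid spacing erases the signal and that regular readouts miss it. They left learned hidden states open.

Learned states are the case that matters for choosing an architecture. A negative result for one message distribution leaves a network free to learn another. It can widen its messages, tune them to the expected degree, or use sampling variance in place of the grid. With several layers, it can also send back what it has observed and influence what its neighbors say next. A limitation of mean aggregation itself must hold against all of these strategies.

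We determine the largest noise level at which any such strategy works. We constrain the norm of the messages, since rescaling would otherwise remove the noise. Message and update functions may be arbitrary measurable maps and may depend on $\lambda$.

We prove the following results.

- **A bound for every message distribution.** One explicit inequality limits the degree signal for all distributions on the unit ball, in every dimension (Thm. 2).
- **An optimal code.** Rare one-hot messages attain this limit (Thm. 3). The transition is all-or-nothing, and width beyond $\sqrt\lambda$ does not move it (Cor. 4).
- **The cost of reading exact means.** For $d\le\sqrt\lambda$, the Lipschitz constant needed to recover degree, minimized over message distributions, is $\lambda/\sqrt d$ up to a factor $\sqrt{\log 2d}$ (Cor. 5).
- **A sharp threshold for deep networks.** With arbitrary hidden states and messages traveling in both directions, $L$ layers raise the tolerable noise by exactly $\sqrt L$ (Thm. 6). Repeating one message $L$ times already achieves this gain.

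These results quantify the difference between sum and mean aggregation on typical neighborhoods. A sum divided by $\lambda$ has the same scale as a mean, and with constant messages it recovers degree whenever $\tau\ll\lambda^{-1/2}$. The best mean network needs noise smaller by a factor of order $\sqrt{\lambda/\log\lambda}$.

## 2 RELATED WORK

**Counting with mean aggregation.** Xu et al. (2019) observed that a mean is unchanged when all messages are replicated. Rosenbluth et al. (2023) compare the expressive power of aggregators, and Schönherr & Lutz (2025) characterize mean GNNs logically. Sälzer et al. (2026) show that a marked node enables counting with exact means. Adam-Day et al. (2024) prove that fixed networks become asymptotically constant on random graphs. Our networks may change with $\lambda$ and need not be continuous.

The closest work is Anonymous (2026), from which we take the Poisson model, the retention ratio, and the idea of an arithmetic degree signal. Its impossibility results concern a fixed categorical law, Gaussian messages, or repeated averaging without learned updates. We optimize over both messages and updates and prove matching bounds.

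**Smoothed sums and lattices.** Götze & Zaitsev (2018) study the closeness of successive convolutions on polyhedra. Axelrod et al. (2022) compare sufficient statistics at two sample sizes. Polyanskiy & Wu (2016) and Bobkov & Marsiglietti (2019) prove central limit theorems for smoothed sums. Our sums need not be close to Gaussian, since the dimension is unrestricted and the messages may be rare. Micciancio & Regev (2007) showed that noise of order $\sqrt{\log d}$ smooths a lattice generated by vectors of norm at most one. The same scale appears here for distributions with no lattice structure.

**Noise models and proof tools.** Gaussian perturbation of aggregates of norm-bounded messages is used in private GNNs (Sajadmanesh et al., 2023). Our proofs use a truncated Abel–Plana contour argument (Olver, 1974), the Mecke formula (Last & Penrose, 2017), and de Bruijn's identity (Stam, 1959). One step resembles the elliptical potential argument for linear bandits (Lattimore & Szepesvári, 2020). Feedback between layers raises the sample-reuse problem of adaptive data analysis (Dwork et al., 2015).

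## 3 PRELIMINARIES AND SETUP

**One noisy mean.** Let $N\sim\mathrm{Pois}(\lambda)$ with $\lambda\ge1$. Draw $M_1,\dots,M_N$ independently from a law $Q$ on the Euclidean unit ball of $\mathbb R^d$. The node observes
$$H=A+\tau Z,\qquad A=\frac1N\sum_{i=1}^NM_i,\qquad Z\sim\mathcal N(0,I_d),\tag{1}$$
where $Z$ is independent of the neighborhood and an empty mean is zero. Both $Q$ and $\tau$ may be chosen for the reference value $\lambda$. They stay fixed when we compare nearby expected degrees.

**Retention.** Write $\zeta=(N-\lambda)/\sqrt\lambda$. For an observation $W$ generated from $N$ by a fixed channel, define
$$\eta(W)=\mathbb E\big[\mathbb E[\zeta\mid W]^2\big]=1-\inf_f\mathbb E(\zeta-f(W))^2.\tag{2}$$
This is the fraction of degree variance explained by the best readout. The score of $W$ is $\mathbb E[\zeta\mid W]/\sqrt\lambda$, so it is also the retained fraction of Fisher information about the mean of $N$.

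**Deep networks.** In a Poisson tree, each node independently has $\mathrm{Pois}(\lambda)$ children. Edges are undirected, so the neighborhood $\mathcal N(v)$ of a nonroot node includes its parent. Latent labels may follow a Markov chain down the tree, with transitions that do not depend on the offspring counts. Each input $h_v^{(0)}$ is drawn independently given the label of $v$. This covers the local limits of sparse Erdős–Rényi graphs and balanced contextual stochastic block models. With $N_v=|\mathcal N(v)|$, layer $\ell$ computes
$$h_v^{(\ell)}=f_\ell\Big(h_v^{(\ell-1)},\ \frac1{N_v}\sum_{u\in\mathcal N(v)}g_\ell\big(h_u^{(\ell-1)}\big)+\tau Z_v^{(\ell)}\Big).\tag{3}$$
The noises are independent standard Gaussians. The maps $f_\ell,g_\ell$ are measurable, and $g_\ell$ takes values in a unit ball of any finite dimension.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\mathrm{TV}$ for total variation distance. Logarithms are natural. Constants $C$ are absolute unless stated otherwise.

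## 4 NOISE DETERMINES WHAT ANY MEAN CAN RETAIN

This section optimizes over the message distribution in one layer. We first bound what any distribution can retain and then give a distribution that reaches the bound. Throughout,
$$\sigma=\lambda\tau,\qquad k=\min(d,\lfloor\sqrt\lambda\rfloor).$$
Thus $\sigma$ measures noise in units of one neighbor's contribution.

### 4.1 A Bound for Every Message Distribution

It suffices to show that nearby expected degrees cannot be distinguished (the proof is in App. A).

***Proposition* 1.** *For each $\lambda$, fix a channel from $N$ to $W$, and let $P_{\lambda'}$ be its output law when $N\sim\mathrm{Pois}(\lambda')$. Suppose that $\mathrm{TV}(P_\lambda,P_{\lambda+c\sqrt\lambda})\to0$ as $\lambda\to\infty$, for every $c\in[0,1]$. Then $\eta(W)\to0$, and the best accuracy for predicting $\mathbf 1\{N>\lambda\}$ from $W$ tends to $1/2$.*

***Theorem* 2.** *For every $d$, every law $Q$ on the unit ball, every $\sigma\ge2$, and every $\lambda'\in[\lambda,\lambda+\sqrt\lambda]$, the laws of $H$ in (1) satisfy*
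$$\mathrm{TV}(P_\lambda,P_{\lambda'})\le C\Big(\frac1\sigma+\sqrt k\,\sigma^4e^{-2\pi^2\sigma^2}\Big).\tag{4}$$
*The same bound holds if the mean includes one additional fixed message from the unit ball.*

The first term bounds smooth effects, such as the dependence of sampling variance on degree. The second bounds arithmetic effects. Noise damps the fundamental frequency of a unit grid by $e^{-2\pi^2\sigma^2}$, and $k$ independent grids amplify the remaining signal by $\sqrt k$. Up to the factor $\sigma^4$, no arrangement of messages does better.

Adding $\sqrt\lambda$ messages can move the mean by order $\lambda^{-3/4}$. Thm. 2 shows that much smaller noise, of order $\sqrt{\log\lambda}/\lambda$, already hides them in every dimension. The proof is in Apps. B and C.

### 4.2 Rare Categories Attain the Bound

Fix $B\ge1$. Let a message equal each of the first $k$ coordinate vectors with probability $1/(B\sqrt\lambda)$, and equal zero otherwise. Use the readout
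$$\widehat\zeta(H)=-\frac{B\,e^{2\pi^2\sigma^2}}{2\pi k}\sum_{j=1}^k\sin(2\pi\lambda H_j).\tag{5}$$

***Theorem* 3.** *For every $\sigma\ge0$, this construction satisfies*
$$1-\eta(H)\le\mathbb E(\widehat\zeta-\zeta)^2\le C\Big(\frac1{B^4}+\frac B{\sqrt\lambda}+B^2\,\frac{e^{4\pi^2\sigma^2}-1}{k}\Big).\tag{6}$$

Modulo one, each of the first $k$ coordinates of $\lambda A$ is close to $-\zeta/B$. The readout averages $k$ noisy measurements of this phase. Each category needs probability of order $\lambda^{-1/2}$ for its phase to respond to a typical degree fluctuation. This explains why the useful width stops at $\sqrt\lambda$.

***Corollary* 4** (One-layer threshold)**.** *Let $\eta^*=\sup_Q\eta(H)$, fix $\varepsilon\in(0,1)$, and let $\lambda\to\infty$. If $d\to\infty$ at any rate, then*
$$\eta^*\to\begin{cases}1,&\tau\le(1-\varepsilon)\sqrt{\log k}\,/(2\pi\lambda),\\0,&\tau\ge(1+\varepsilon)\sqrt{\log k}\,/(2\pi\lambda).\end{cases}$$
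*If $d$ is fixed, then $\eta^*\to1$ when $\lambda\tau\to0$, and $\eta^*\to0$ when $\lambda\tau\to\infty$.*

### 4.3 Exact Means Require Steep Readouts

A Lipschitz readout changes little under small noise. Thm. 2 therefore also constrains networks that use exact arithmetic.

***Corollary* 5.** *Let $\lambda\to\infty$, with $d$, $Q$, and $f$ depending on $\lambda$. If $\mathrm{Lip}(f)=o(\lambda/\sqrt{d\log 2d})$, then $\mathbb E(\zeta-f(A))^2\ge1-o(1)$. If $d\le\sqrt\lambda$, any Lipschitz budget $K\gg\lambda/\sqrt d$ admits a choice of $Q$ and $f$ with error tending to zero.*

In these coordinates, Theorem 4 of Anonymous (2026) excludes Lipschitz constants $O(\sqrt\lambda)$ for a fixed categorical law. At fixed width, Cor. 5 raises this to the optimal $o(\lambda)$ and covers every bounded encoder.

## 5 LEARNED HIDDEN STATES AND REPEATED AGGREGATION

We now let every layer be learned. Let $o$ be the root of the Poisson tree, and take $N=N_o$ in (2).

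***Theorem* 6** (Deep threshold)**.** *Fix $L\ge1$ and $\varepsilon\in(0,1)$, let $\lambda\to\infty$, and put*
$$\tau_L=\frac{\sqrt{L\log\lambda}}{2\sqrt2\,\pi\lambda}.$$

*(a) If $\tau\ge(1+\varepsilon)\tau_L$, then $\eta(h_o^{(L)})\to0$ uniformly over all widths, input distributions, and networks (3). The best accuracy for predicting $\mathbf 1\{N_o>\lambda\}$ tends to $1/2$.*

*(b) If $\tau\le(1-\varepsilon)\tau_L$ and each input contains an independent uniform random variable, then some network with messages of width $\lfloor\sqrt\lambda\rfloor$ has $\eta(h_o^{(L)})\to1$.*

Any continuous feature coordinate that is independent of the label supplies the randomness in part (b).

Part (a) does not follow by applying Thm. 2 to each layer. The root averages the same neighbors repeatedly, and their later messages depend on its earlier observations. The proof in App. D uses the noise twice. Noise at the root hides the grid. Noise at the neighbors makes the law of their replies depend smoothly on what the root sends, even when the network's maps are discontinuous.

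Thm. 6 concerns the root's own degree. One can also ask how much the root retains about the parameter $\lambda$ shared by the whole tree. For that question, the one-layer bound applies at every depth.

***Corollary* 7.** *Suppose $\lambda\to\infty$ and the right side of (4) tends to zero, where $d$ is the width of the first-layer messages. Then the Fisher information about $\lambda$ in $h_o^{(L)}$ is a vanishing fraction of that in the depth-$L$ tree. This holds uniformly over $L$ and over networks (3), even if only the first layer is noisy.*

## 6 CONCLUSION

Counting through a noisy mean has a sharp limit. Below it, rare categorical messages and a sinusoidal readout recover degree. Above it, no learned representation in the model does. Width raises the one-layer threshold logarithmically until it reaches $\sqrt\lambda$. At unrestricted width, depth helps only as much as repeating the measurement.

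**Limitations:** The thresholds are asymptotic, and the term $1/\sigma$ decays slowly near them. We treat Gaussian noise and make no claim about deterministic rounding or about what training finds. Thm. 6 fixes the depth and assumes that messages depend only on the sender's state. Attention and receiver-dependent messages remain open.

---

**Appendix overview.** App. A proves Prop. 1, the positive results, and the corollaries. App. B derives the score identities behind both impossibility theorems. App. C applies them to one layer, and App. D treats feedback in deep networks.

## A PROOFS FOR RETENTION AND THE OPTIMAL CODE

The first proof turns indistinguishability into failure of prediction. The second analyzes the phase measured by the sinusoidal readout.

**Proof of Proposition 1.** The likelihood ratio of $\mathrm{Pois}(\lambda+c\sqrt\lambda)$ to $\mathrm{Pois}(\lambda)$ is $\exp(c\zeta-c^2/2+o_P(1))$ and has second moment $e^{c^2}$. Take any functions $|f_\lambda|\le1$, and pass to a subsequence along which $(\zeta,f_\lambda(W))\Rightarrow(\zeta_\infty,F)$. Here $\zeta_\infty$ is standard normal. The hypothesis and uniform integrability give
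$$\mathbb E\big[Fe^{c\zeta_\infty-c^2/2}\big]=\mathbb EF,\qquad c\in[0,1].$$
By uniqueness of Laplace transforms, $\mathbb E[F\mid\zeta_\infty]$ is constant. Hence $\mathbb E[f_\lambda(W)\operatorname{sign}\zeta]\to0$, which is the accuracy claim, and $\mathbb E[f_\lambda(W)\zeta]\to0$. Choosing $f_\lambda=\operatorname{sign}\mathbb E[\zeta\mid W]$ shows that $\mathbb E[\zeta\mid W]\to0$ in $L^1$. Its fourth moment is at most $\mathbb E\zeta^4\le4$, so it also tends to zero in $L^2$. □

**Proof of Theorem 3.** Put $p=1/(B\sqrt\lambda)$ and let $N_j$ count category $j$. For real $a$, the variable $\sin(a+2\pi\sigma Z_j)$ has mean $e^{-2\pi^2\sigma^2}\sin a$ and variance at most $1-e^{-4\pi^2\sigma^2}$. Given the messages, $\widehat\zeta$ therefore has variance at most $B^2(e^{4\pi^2\sigma^2}-1)/k$. Each $N_j$ is an integer, so on $N>0$ its conditional mean is
$$\frac B{2\pi k}\sum_j\sin\big(2\pi(N-\lambda)N_j/N\big).$$
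Replacing every $N_j/N$ by $p$ changes this expression, in mean square, by at most
$$B^2p\,\mathbb E\big[(N-\lambda)^2/N;\,N>0\big]\le4B/\sqrt\lambda.$$
Here we used $1/N\le2/(N+1)$. The resulting expression is $(B/2\pi)\sin(2\pi\zeta/B)$, which differs from $\zeta$ by at most $C|\zeta|^3/B^2$. On $N=0$ the conditional mean is zero, and the squared bias contributes $\lambda e^{-\lambda}$. These terms give (6). □

**Proof of Corollary 4.** In both low-noise cases, $\rho=\lambda^{-1/2}+(e^{4\pi^2\sigma^2}-1)/k$ tends to zero. Take $B=\rho^{-1/6}$ in (6). In both high-noise cases, the right side of (4) tends to zero. Prop. 1 then applies to every sequence of laws $Q$. □

**Proof of Corollary 5.** For any $\sigma$, (2) gives
$$\|\zeta-f(A)\|_2\ge\sqrt{1-\eta(H)}-\mathrm{Lip}(f)\,\sigma\sqrt d/\lambda.$$
Let $\sigma/\sqrt{\log2d}\to\infty$ slowly enough that the last term vanishes. Thm. 2 and Prop. 1 give $\eta(H)\to0$. For the converse, (5) with $\sigma=0$ has Lipschitz constant at most $B\lambda/\sqrt d$. Let $B\to\infty$ slowly. □

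**Proof of Theorem 6(b).** Each node draws one message from the law of Thm. 3 and sends it in every layer. The root averages its $L$ observations, which gives (1) with noise $\tau/\sqrt L$. The proof of Cor. 4 applies with $k=\lfloor\sqrt\lambda\rfloor$. □

**Proof of Corollary 7.** The depth-$L$ tree has Fisher information $\lambda^{-1}\sum_{j<L}\lambda^j$. The root state is a randomized function of two objects: the labeled tree with inputs up to depth $L-1$, and the first-layer noisy aggregates at depth $L-1$.

The first object has information $\lambda^{-1}\sum_{j<L-1}\lambda^j$. Given it, the aggregates are independent, and their expected number is $\lambda^{L-1}$. Each has the form (1), with one fixed message from the parent when $L>1$. By Thm. 2 and Prop. 1, each has information $o(1)/\lambda$, uniformly. The chain rule and data processing bound the retained fraction by $1/\lambda+o(1)$. □

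## B SCORE IDENTITIES FOR NOISY POISSON SUMS

Adding a point to a Poisson sample shifts its sum by a whole message. A derivative of the density corresponds to an infinitesimal shift. We express the infinitesimal shift through whole shifts, with an exponentially small remainder. The size of this remainder produces the constant $2\pi$.

***Lemma* 8.** *For $R\ge1$ there are measures $\alpha_R,\beta_R$ such that every entire function $F$ satisfies*
$$F'(0)=\int\big(F(z+1)-F(z)\big)\,\alpha_R(dz)+\int\big(F(z)-F(0)-zF'(0)\big)\,\beta_R(dz).$$
*Here $\alpha_R$ is a probability measure on $\{\Re z=-\frac12,\ |\Im z|\le R\}$ with density at most $Ce^{-2\pi|\Im z|}$. The complex measure $\beta_R$ is supported on $\{|\Re z|\le\frac12,\ |\Im z|=R\}$ and has total variation at most $Ce^{-2\pi R}$.*

*Proof.* The function $(F(z)-F(0)-zF'(0))\,\pi^2/\sin^2(\pi z)$ is holomorphic on the rectangle $|\Re z|\le\frac12$, $|\Im z|\le R$, so its boundary integral vanishes. After division by $2\pi i$, the vertical sides contribute
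$$\int_{-R}^R\big(F(\tfrac12+iy)-F(-\tfrac12+iy)-F'(0)\big)\,\tfrac\pi2\operatorname{sech}^2(\pi y)\,dy.$$
The weight has mass $\tanh\pi R$. On the horizontal sides, $|\sin\pi z|\ge\sinh\pi R$. Rearrange and divide by $\tanh\pi R$. □

For a standard Gaussian vector $Z$, a real vector $w$, and $z\in\mathbb C$, put
$$\mathcal E_z(w)=\exp\big(z\langle w,Z\rangle-z^2|w|^2/2\big).$$
Given a *scale* $s\ge1$, take $R=2\pi s^2$ and define
$$b_s(w)=\int(\mathcal E_z(w)-1)\,\alpha_R(dz),\qquad r_s(w)=\int\big(\mathcal E_z(w)-1-z\langle w,Z\rangle\big)\,\beta_R(dz).\tag{7}$$

***Lemma* 9.** *If $|w|,|w'|\le1/s$, then*
$$\|b_s(w)\|_2\le C|w|,\qquad\big|\mathbb E\,r_s(w)\overline{r_s(w')}\big|\le Cs^4e^{-4\pi^2s^2}\langle w,w'\rangle^2.$$

*Proof.* We have $\mathbb E\,\mathcal E_z(w)\overline{\mathcal E_{z'}(w')}=e^t$, where $t=z\overline{z'}\langle w,w'\rangle$. Thus $\|\mathcal E_z(w)-1\|_2\le|z||w|e^{|z|^2/(2s^2)}$. On the support of $\alpha_R$, the exponent is at most $\frac18+\pi|\Im z|$. This proves the first bound.

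The second expectation is the integral of $e^t-1-t$ against $\beta_R\otimes\overline{\beta_R}$. Put $t_0=4\pi^2s^2+\frac14$ and $\rho=s^2|\langle w,w'\rangle|\le1$. Then $|t|\le\rho t_0$, so $|e^t-1-t|\le\rho^2e^{t_0}$. The product measure has total variation at most $Ce^{-8\pi^2s^2}$. □

Now let $x_1,\dots,x_N$ be a Poisson process with intensity $\lambda'Q$, where $Q$ is a probability measure. Let $m(x)$ be a bounded vector with $\int m\,dQ=0$. For an invertible matrix $U$ and an independent $Z$, let $p$ be the density of
$$Y=S+UZ,\qquad S=\sum_im(x_i).$$
Assign each $x$ a scale $s(x)$ from a finite set, and write $b(x),r(x)$ for (7) evaluated at $U^{-1}m(x)$. Define the compensated sum
$$\mathcal D(F)=\sum_iF(x_i)-\lambda'\int F\,dQ.$$
If $F$ depends only on $(x,Z)$, then $\mathbb E|\mathcal D(F)|^2=\lambda'\int\mathbb E|F|^2dQ$.

***Lemma* 10.** *For $h\in L^2(Q)$ and $v=\int hm\,dQ$,*
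$$-\partial_v\log p(y)=\mathbb E\Big[\frac{\mathcal D(h(1+b))}{\lambda'}+\int hr\,dQ\ \Big|\ Y=y\Big],\tag{8}$$
$$-\partial_{\lambda'}\log p(y)=\mathbb E\Big[\frac{\mathcal D(b)}{\lambda'}+\int r\,dQ\ \Big|\ Y=y\Big].\tag{9}$$

*Proof.* Let $\varphi$ be the density of $UZ$. Evaluating at $Z=U^{-1}y$, we have $\varphi(y-zm)=\varphi(y)\mathcal E_z(U^{-1}m)$. Put
$$\Phi_x(y)=\int\varphi(y-zm(x))\,\alpha_R(dz)=\varphi(y)(1+b(x)).$$
Lemma 8 gives
$$-\partial_{m(x)}\varphi(y)=\Phi_x(y-m(x))-\Phi_x(y)+\varphi(y)r(x).$$
Replace $y$ by $y-S$, take expectations, and integrate against $h\,dQ$. The Mecke formula states that
$$\lambda'\int h(x)\,\mathbb E\Phi_x(y-S-m(x))\,Q(dx)=\mathbb E\sum_ih(x_i)\Phi_{x_i}(y-S).$$
This proves (8). For (9), take $h=1$, so that $v=0$, and use $\partial_{\lambda'}\log p(y)=\mathbb E[\mathcal D(1)/\lambda'\mid Y=y]$. □

**Choice of scales.** Centering can double the norm of a message, which would spoil the constant. We treat the affected messages separately.

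Let $M$ lie in the unit ball, with mean $\mu$ and covariance $\sum_ja_je_je_j^\top$, where $(e_j)$ is an orthonormal basis and $a_1\ge a_2\ge\cdots$. Note that $\sum_ja_j\le1$. Suppose $\Gamma=UU^\top=\sum_j\gamma_je_je_j^\top$, with all $\gamma_j\ge\sigma^2\ge4$. Put $w=U^{-1}(M-\mu)$, so that $|w|\le2/\sigma$.

Call the message *short* if $|w|\le\sigma^{-1}+\sigma^{-3}$, and give it scale $s_1=(\sigma^{-1}+\sigma^{-3})^{-1}$. This scale satisfies $\sigma^2-2\le s_1^2\le\sigma^2$. Otherwise call the message *long* and give it scale $\sigma/2$. In both cases $|w|\le1/s$.

Since $|w|^2\le|w|/\sigma+|\langle\Gamma^{-1}\mu,M-\mu\rangle|$, the last inner product exceeds $\sigma^{-4}$ in absolute value for a long message. Markov's inequality gives
$$Q(\mathrm{long})\le\sigma^8\sum_j\langle\mu,e_j\rangle^2\,\frac{a_j}{\gamma_j^2}.\tag{10}$$

## C PROOF OF THE ONE-LAYER BOUND

We first replace the mean by a centered sum. We then show that much more noise can be added along the $k$ leading covariance directions with little change in its law. Once that noise is present, the remainders of different messages are nearly orthogonal, and (9) makes the degree score small.

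**Proof of Theorem 2.** All estimates below are uniform over $\lambda'\in[\lambda,\lambda+\sqrt\lambda]$. Take $m=M-\mu$ and use the scales above.

*Step 1: from a mean to a sum.* On $N>0$,
$$\lambda(H-\mu)=S+\sigma Z+(\lambda/N-1)S.$$
Since $\mathbb E[|S|^2\mid N]\le N$, the last term has expected norm at most
$$\big(\mathbb E(N-\lambda)^2\big)^{1/2}\,\mathbb E[N^{-1};N>0]^{1/2}\le\sqrt6.$$
On $N=0$ the discrepancy is $-\lambda\mu$, which contributes at most $\lambda e^{-\lambda}$. With an additional fixed message $M_0$, the discrepancy is
$$\Big(\frac{\lambda}{N+1}-1\Big)S+\frac{\lambda(M_0-\mu)}{N+1},$$
which also has bounded expected norm. Shifting $\sigma Z$ by a vector $v$ changes its law by at most $|v|/\sigma$ in total variation. Hence $\lambda(H-\mu)$ is within $C/\sigma$ of $S+\sigma Z$.

*Step 2: adding noise.* Put
$$\Sigma_k=\sum_{j\le k}a_je_je_j^\top,\qquad\Gamma_t=\sigma^2I+t\Sigma_k,\qquad Y_t=S+\Gamma_t^{1/2}Z,\qquad T=\sqrt\lambda/\sigma^2.$$
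Let $J_t$ be the Fisher information matrix of $Y_t$ under translations. The functions $\psi_j=\langle e_j,m\rangle/\sqrt{a_j}$, for $j\le k$ with $a_j>0$, are orthonormal in $L^2(Q)$. They satisfy $\int\psi_jm\,dQ=\sqrt{a_j}\,e_j$.

Apply (8) to each $\psi_j$, square, and sum. Bessel's inequality and Lemma 9 give
$$\begin{aligned}\operatorname{tr}(\Sigma_kJ_t)&\le\frac{Ck}\lambda+2\int\mathbb E|r|^2dQ\\&\le C\Big(\frac k\lambda+\sigma^4e^{-4\pi^2\sigma^2}\int|w|^4dQ+e^{-\pi^2\sigma^2}Q(\mathrm{long})\Big).\end{aligned}\tag{11}$$
Cauchy–Schwarz gives $|w|^4\le|m|^2|\Gamma_t^{-1}m|^2$. Therefore $\int|w|^4dQ\le4\sum_ja_j/\gamma_j(t)^2$.

Set $c_j=\int_0^Ta_j\gamma_j(t)^{-2}dt$. For $j\le k$ we have $c_j\le\sigma^{-2}$. Indices $j>k$ occur only when $k=\lfloor\sqrt\lambda\rfloor$. For these indices, $a_j\le1/j\le\lambda^{-1/2}$ and $c_j=Ta_j/\sigma^4$. Thus $\max_jc_j\le1$ and $\sum_jc_j\le3k$. Integrating (11) and using (10),
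$$\int_0^T\operatorname{tr}(\Sigma_kJ_t)\,dt\le C\big(\sigma^{-2}+k\sigma^4e^{-4\pi^2\sigma^2}\big).$$

Let $V,V'$ be independent $\mathcal N(0,T\Sigma_k/2)$ vectors, independent of $Y_0$. De Bruijn's identity says that the differential entropy of $Y_t$ has derivative $\frac12\operatorname{tr}(\Sigma_kJ_t)$. The mutual information $\mathcal I=I(V;Y_0+V)$ therefore equals $\frac12\int_0^{T/2}\operatorname{tr}(\Sigma_kJ_t)\,dt$.

By Pinsker's inequality and the triangle inequality, the translates of the law of $Y_0$ by $V$ and by $V'$ have expected distance at most $\sqrt{2\mathcal I}$. Total variation is translation invariant and convex, and $Y_0+V-V'$ has the law of $Y_T$. Hence
$$\mathrm{TV}(Y_0,Y_T)\le\sqrt{2\mathcal I}\le C\big(\sigma^{-1}+\sqrt k\,\sigma^2e^{-2\pi^2\sigma^2}\big).\tag{12}$$

*Step 3: changing the expected degree.* At $t=T$,
$$\iint\langle w,w'\rangle^2dQ\,dQ=\sum_j\frac{a_j^2}{\gamma_j^2}\le\frac k{T^2}+\sum_{j>k}a_j^2\le\frac{Ck\sigma^4}\lambda.$$
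Also $a_j/\gamma_j^2\le\lambda^{-1/2}$ for every $j$, using $\gamma_j^2\ge\sigma^2Ta_j$ when $j\le k$. So (10) gives $Q(\mathrm{long})\le\sigma^8/\sqrt\lambda$.

In (9), apply Lemma 9 to pairs of short messages and the triangle inequality to long messages. This gives
$$\sqrt\lambda\,\|\partial_{\lambda'}\log p(Y_T)\|_2\le C\big(\sigma^{-1}+\sqrt k\,\sigma^4e^{-2\pi^2\sigma^2}+\sigma^8e^{-\pi^2\sigma^2/2}\big).$$
The last term is at most $C/\sigma$. Integrate over the intensity, and apply Step 1 and (12) at both endpoints. This proves (4). □

## D PROOF OF THE DEEP THRESHOLD

We follow the three steps of App. C. The new difficulty is that the neighbors' message law depends on the root's observations. We first write this dependence as a Gaussian change of measure. We then bound sums and remainders in the presence of feedback. Constants in this appendix may depend on $L$, $\varepsilon$, and moment exponents, but not on the network or its widths.

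### D.1 Feedback as a Change of Measure

Put $\sigma=\lambda\tau/\sqrt L$ and $\delta=\min(\varepsilon/2,1/32)$. A network can simulate additional noise from private seeds in its inputs. We may therefore assume
$$e^{-4\pi^2\sigma^2}=\lambda^{-1/2-2\delta}.\tag{13}$$
In particular, $e^{C\sigma}=\lambda^{o(1)}$ and $e^{-\pi^2\sigma^2/2}\le\lambda^{-1/16}$.

Condition on the root's label and input. Its branches are then independent and identically distributed. We let only their number vary, taking $N\sim\mathrm{Pois}(\lambda')$ with $\lambda'\in[\lambda,\lambda+\sqrt\lambda]$. By Prop. 1, it suffices to show that the law of the root's $L$ aggregates changes by $o(1)$, uniformly. We condition the branch law on its first node having degree at least $\lambda/2$. This costs at most $2\lambda e^{-\lambda/8}$ in total variation.

Stack vectors from the $L$ layers into blocks. Subscripts $\ell$, $<\ell$, and $\le\ell$ select blocks. Let $\xi$ be the root's stacked outgoing messages divided by $\sqrt L$, so that $|\xi|\le1$. A neighbor of degree $N'$ with stacked noise $Z'$ is affected by $(\xi,Z')$ only through
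$$X=Z'+\theta\xi,\qquad\theta=\frac\lambda{\sigma N'}\le\frac2\sigma\le1.$$
Let $\omega$ contain all other randomness in that branch, including $N'$, and put $x=(\omega,X)$. The neighbor's stacked messages, divided by $\sqrt L$, form a fixed function $M(x)$ with $|M|\le1$. Its block $M_\ell$ depends only on $(\omega,X_{<\ell})$.

For deterministic $\xi$, let $Q_\xi$ be the law of $x$ and let $\mu_\xi=\int M\,dQ_\xi$. Then
$$\Lambda_\xi:=\frac{dQ_\xi}{dQ_0}=e^{\theta\langle\xi,X\rangle-\theta^2|\xi|^2/2},\qquad\|\Lambda_\xi\|_{L^q(Q_0)}\le C_q,\qquad|\mu_\xi-\mu_0|\le\frac2\sigma.\tag{14}$$

**Auxiliary systems.** Let $U$ be lower triangular with $\Gamma=UU^\top\succeq\sigma^2I$, and let $v$ be a vector. In the system $(\lambda',\Gamma,v)$, the root receives
$$Y=S+v+UZ,\qquad S=\sum_i\big(M(x_i)-\mu_\xi\big),$$
one block at a time, and uses $\sqrt L(\mu_\xi+Y/\lambda)$ as its aggregates. This is well defined because block $\ell$ of $\mu_\xi$ depends only on $\xi_{<\ell}$. The root's messages are thus $\xi=\xi(Y)$, where $\xi_\ell$ depends only on $Y_{<\ell}$. The map $\xi(\cdot)$ does not depend on $(\lambda',\Gamma,v)$.

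Multiply the Gaussian transition densities over the layers. Given $N$, the joint law of the branches and $Y$ is
$$\varphi(y-v-S)\,dy\prod_iQ_{\xi(y)}(dx_i),$$
where $\varphi$ is the density of $UZ$. At each $y$, this agrees with the model in which $\xi$ is frozen at $\xi(y)$. Lemma 10 is pointwise in $y$. Consequently, the right sides of (8) and (9) remain the scores for changing the shift and the intensity, with $Q=Q_\xi$ and $m=M-\mu_\xi$. From now on, $\mathcal D$ is compensated by $\lambda'Q_\xi$. The shift may be random and independent of all other primitive randomness, in which case we condition on it.

Write
$$w(x)=U^{-1}(M(x)-\mu_0),\qquad\nu=U^{-1}(\mu_\xi-\mu_0),\qquad u(x)=w(x)-\nu.$$
Then $|w|\le2/\sigma$ and $|\nu|\le2/\sigma^2$. We classify $x$ as short or long using $w(x)$, which does not depend on $\xi$. The functions $b,r$ in the scores are evaluated at $u(x)$.

**Predictable vectors.** Let $\mathcal G_\ell$ be generated by $N$, all $\omega_i$ and $Z_i'$, and $Z_{\le\ell}$. Call a vector predictable if its block $\ell$ is $\mathcal G_{\ell-1}$-measurable for each $\ell$. Since $U^{-1}$ is lower triangular, $\nu$ is predictable, and so is $u(x)$ for each fixed $x$. For a predictable vector $a$ with $|a|\le\rho\le1$, and for $|\Re z|\le\frac12\le|z|$,
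$$\|\mathcal E_z(a)\|_q\le C_q\,e^{(\Im z)^2\rho^2/2},\qquad\|\mathcal E_z(a)-1\|_q\le C_q|z|^2\rho\,e^{(\Im z)^2\rho^2/2}.\tag{15}$$
The first bound follows from $|\mathcal E_z(a)|=\mathcal E_{\Re z}(a)e^{(\Im z)^2|a|^2/2}$ and $\mathbb E\,\mathcal E_c(a)=1$ for real $c$. The second follows from $|e^t-1|\le|t|(1+|e^t|)$, the bound $\|\langle a,Z\rangle\|_q\le C_q\rho$, and Hölder's inequality.

### D.2 Feedback Preserves the Size of Sampling Fluctuations

***Lemma* 11.** *For $q>2$ and any vector-valued function $F$ of $(x,Z)$, every auxiliary system satisfies*
$$\mathbb E\big[\,|\mathcal D(F)|^2+|\mathcal D(F/\Lambda_\xi)|^2\ \big|\ Z\big]\le C_q\,\lambda\,\|F(\cdot,Z)\|_{L^q(Q_0)}^2.$$

*Proof.* Condition on $(Z,N)$. Let $\mathcal F_\ell$ be generated by all $\omega_i$ and $Z'_{i,\le\ell}$, and let $\mathcal F_{-1}$ be trivial. The block $\xi_\ell$ is $\mathcal F_{\ell-1}$-measurable. Given $\mathcal F_{\ell-1}$, the blocks $X_{i,\ell}$ are independent with laws $\mathcal N(\theta_i\xi_\ell,I)$.

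For each $i$, the sequence $\mathbb E_{Q_0}[F\mid\omega,X_{\le\ell}](x_i)/\Lambda_{\xi_{\le\ell}}(x_i)$ is therefore a martingale. It has mean $\int F\,dQ_0$ and ends at $F(x_i)/\Lambda_\xi(x_i)$. These martingales are orthogonal for different $i$.

In particular, weighting by $1/\Lambda_\xi(x_i)$ gives $x_i$ the law $Q_0$. All positive and negative moments of $\Lambda_\xi(x_i)$ are bounded, because $\theta|\xi|\le1$. Hölder's inequality then gives, for $g\ge0$,
$$\mathbb E\big[g(x_i)\,(1+\Lambda_\xi(x_i)^{-2})\big]\le C_q\|g\|_{L^{q/2}(Q_0)}.\tag{16}$$
By orthogonality and (16), $\sum_iF(x_i)/\Lambda_\xi(x_i)-N\int F\,dQ_0$ has second moment at most $C_qN\|F\|_{L^q(Q_0)}^2$.

For the unweighted sum, expand $F$ in the orthonormal Hermite basis in $X_{>\ell}$. Denote the coefficients by $F_{\ell,n}(\omega,X_{\le\ell})$, where $n$ is a multi-index. The basis element indexed by $n$ has mean $c^n/\sqrt{n!}$ under $\mathcal N(c,I)$. Hence
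$$\mathbb E_{Q_\xi}[F\mid\omega,X_{\le\ell}]=\sum_n\frac{\xi_{>\ell}^n}{\sqrt{n!}}\,\theta^{|n|}F_{\ell,n}.$$
Telescoping in $\ell$ gives
$$\sum_iF(x_i)-N\int F\,dQ_\xi=\sum_{\ell=0}^L\sum_n\frac{\xi_{>\ell}^n}{\sqrt{n!}}\,D_{\ell,n},$$
where $D_{\ell,n}$ is $\sum_i\theta_i^{|n|}F_{\ell,n}(x_i)$ minus its conditional expectation given $\mathcal F_{\ell-1}$.

Since $\sum_n\xi_{>\ell}^{2n}/n!\le e$, Cauchy–Schwarz bounds the squared norm of each inner sum by $e\sum_n|D_{\ell,n}|^2$. This removes the dependence on future messages. Conditional independence, Parseval's identity, and (16) give
$$\mathbb E\sum_n|D_{\ell,n}|^2\le\sum_i\mathbb E\Big[\mathbb E_{Q_0}\big[|F|^2\mid\omega,X_{\le\ell}\big](x_i)\Big]\le C_qN\|F\|_{L^q(Q_0)}^2.$$

Finally, average over $N$. By (14), replacing $N$ by $\lambda'$ in either compensator adds a term with second moment at most $C\lambda\|F\|^2_{L^2(Q_0)}$. □

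The functions $b$ and $r$ also depend on $\xi$ through $\nu$. The next lemma removes that dependence. Let $\mathcal B$ be the short or the long class, with scale $s$. Let $\mathcal T$ be a random linear functional on functions of $x$, applied coordinatewise to vectors. We say that $\mathcal T$ has *size $K$ on $\mathcal B$* if
$$\|\mathcal T(\mathbf 1_{\mathcal B}F)\|_2\le K\sup_{x\in\mathcal B}\|F(x,Z)\|_4$$
for every vector-valued function $F$ of $(x,Z)$. By Lemma 11 with $q=4$, $\mathcal D$ has size $C\sqrt\lambda$ on both classes.

***Lemma* 12.** *If $\mathcal T$ has size $K$ on $\mathcal B$, then for large $\lambda$,*
$$\mathbb E|\mathcal T(\mathbf 1_{\mathcal B}b)|\le CK/\sigma,\qquad\mathbb E|\mathcal T(\mathbf 1_{\mathcal B}r)|\le Ke^{-2\pi^2s^2+C\sigma}.$$

*Proof.* Expanding $|w-\nu|^2$ gives
$$\mathcal E_z(u)=\mathcal E_z(-\nu)\sum_{j\ge0}\frac{z^{2j}}{j!}\big\langle\nu^{\otimes j},\,\mathcal E_z(w)\,w^{\otimes j}\big\rangle.$$
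The factors involving $\nu$ do not depend on $x$, so they pass outside $\mathcal T$. After subtracting one, write the $j=0$ term as $(\mathcal E_z(-\nu)-1)+\mathcal E_z(-\nu)(\mathcal E_z(w)-1)$. Apply Cauchy–Schwarz and (15) term by term, using $|\nu||w|\le4/\sigma^3$. This yields
$$\mathbb E\big|\mathcal T\big(\mathbf 1_{\mathcal B}(\mathcal E_z(u)-1)\big)\big|\le\frac{CK|z|^2}\sigma\exp\Big(\frac{(\Im z)^2}{2s^2}+\frac{6|z|^2}{\sigma^3}\Big).$$
On both contours, $|\Im z|\le2\pi s^2\le2\pi\sigma^2$. The exponent is therefore at most $\pi|\Im z|+C(1+|\Im z|)/\sigma$. Integrating against $\alpha_R$ proves the first claim. Integrating against $\beta_R$ proves the second, since the remaining term $z\langle u,Z\rangle$ contributes at most $CKRe^{-2\pi R}$. □

### D.3 Comparing the Root's Observations

**Proof of Theorem 6(a).** Let $(a_j,e_j)$ be the eigenpairs of the covariance of $M$ under $Q_0$. In this proof, let $k$ count the eigenvalues that are at least $\lambda^{-1/2+\delta}$. Thus $k\le\lambda^{1/2-\delta}$. Define $\Sigma_k$, $\Gamma_t$, and $\psi_j$ as in App. C, using $Q_0$. Let $T$ be a power of two in $[\sqrt\lambda,2\sqrt\lambda]$. For $1\le t\le T$, the definition of $k$ and (10) give
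$$\max_j\frac{a_j}{\gamma_j(t)}\le\max(t^{-1},\lambda^{-1/2+\delta}),\qquad Q_0(\mathrm{long})\le\sigma^8\max(t^{-1},\lambda^{-1/2+\delta}).\tag{17}$$

*Step 1: from a mean to a sum.* On $N>0$, the true network is the system $(\lambda',\Gamma_0,0)$ with $S$ replaced by $(\lambda/N)S$. Couple the two systems layer by layer until they first disagree. Their distance is at most
$$\Pr(N=0)+\sigma^{-1}\sum_\ell\mathbb E\big[|\lambda/N-1|\,|S_\ell|;\,N>0\big],$$
with the expectation taken in the auxiliary system. Since $S=\mathcal D(M)-(N-\lambda')\mu_\xi$, Lemma 11 gives $\|S\|_2\le C\sqrt\lambda$. Also $\|(\lambda/N-1)\mathbf 1_{N>0}\|_2\le C/\sqrt\lambda$. The distance is therefore $O(1/\sigma)$.

*Step 2: adding noise.* We pass through $t=0,1,2,4,\dots,T$. Let $\Delta=\max(1,t)$ be the next increment. For independent standard normals $G_1,\dots,G_k$, put
$$h=\sqrt\Delta\sum_{j\le k}G_j\psi_j,\qquad v=\sqrt\Delta\sum_{j\le k}G_j\sqrt{a_j}\,e_j.$$
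The system $(\lambda',\Gamma_{t+\Delta},0)$ is the mixture over $G$ of the systems $(\lambda',\Gamma_t,v)$. Because $\int h\,dQ_0=0$, every $\xi$ satisfies $v=\int(h/\Lambda_\xi)(M-\mu_\xi)\,dQ_\xi$.

Apply (8) along the shifts $cv$, for $0\le c\le1$. The distance between consecutive systems is at most
$$\sup_c\ \mathbb E\Big|\frac1{\lambda'}\mathcal D\Big(\frac{h(1+b)}{\Lambda_\xi}\Big)+\int hr\,dQ_0\Big|,\tag{18}$$
where the expectation is over $G$ and the system $(\lambda',\Gamma_t,cv)$.

For the first term, $a_j\ge\lambda^{-1/2}$ implies $\sup|h|\le2\lambda^{1/4}\|h\|_{L^2(Q_0)}$. With $q=2/(1-\delta)$, interpolation gives
$$\mathbb E\|h\|_{L^q(Q_0)}^2\le C\lambda^{\delta/2}\Delta k\le C\lambda^{1-\delta/2}.$$
Apply Lemma 11 given $G$, and then Jensen's inequality in $Z$. The functional $F\mapsto\mathcal D(hF/\Lambda_\xi)$ has size $C\lambda^{1-\delta/4}$ on both classes. By Lemma 12, the first term in (18) contributes $O(\lambda^{-\delta/4})$.

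For the second term, average over $G$, which is independent of $Z$. Bessel's inequality shows that $F\mapsto\int hF\,dQ_0$ has size $\sqrt{\Delta Q_0(\mathcal B)}$ on $\mathcal B$. This is at most $C\lambda^{1/4}$ for the short class. By (17), it is at most $\lambda^{\delta/2+o(1)}$ for the long class. Lemma 12 and (13) bound the second term by
$$\lambda^{-\delta+o(1)}+\lambda^{\delta/2-1/16+o(1)}.$$
There are $O(\log\lambda)$ increments, so their total cost is $o(1)$.

*Step 3: changing the expected degree.* Work at $t=T$ with zero shift. Lemma 12 gives $\mathbb E|\mathcal D(b)|/\lambda'\le C/(\sigma\sqrt\lambda)$. By (9), it remains to prove
$$\mathbb E\Big|\int r\,dQ_\xi\Big|=o(\lambda^{-1/2}).\tag{19}$$

Whether a message is short depends on all its blocks, so we use a stopped version of $u$. Define
$$\bar u_\ell=u_\ell\,\mathbf 1\{|w_{\le\ell}|\le1/s_1\}.$$
Then $\bar u=u$ on short messages, and $|\bar u|\le\rho:=1/s_1+2/\sigma^2$. The block $\bar u_\ell(x)$ depends only on $(\omega,X_{<\ell})$ and $\xi_{<\ell}$.

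For a fixed long $x$, (7) and (15) give $\|r(x)-r_{s_1}(\bar u(x))\|_q\le C_qe^{-\pi^2\sigma^2/2+C\sigma}$. Hölder's inequality under $\Pr\otimes Q_0$, with (14), gives
$$\mathbb E\int\big|r-r_{s_1}(\bar u)\big|\,dQ_\xi\le C_q\,Q_0(\mathrm{long})^{1-2/q}\,\lambda^{-1/16+o(1)}.$$
By (17) and $\delta\le1/32$, this is $o(\lambda^{-1/2})$ for a large fixed $q$. We may therefore replace $r$ by $r_{s_1}(\bar u)$ in (19).

We next bound the second moments of the blocks. Under $Q_\xi$, the vector $u$ is the centered version of $w$. For a unit vector $e$ supported on one block,
$$\int\langle e,\bar u\rangle^2dQ_\xi\le\int\langle e,w\rangle^2\Lambda_\xi\,dQ_0\le C_q\Big(\int\langle e,w\rangle^2dQ_0\Big)^{1-1/q}.$$
The covariance of $w$ under $Q_0$ has eigenvalues $a_j/\gamma_j$, and $q$ is arbitrary. By (17), the left side is at most a deterministic $\kappa=\lambda^{-1/2+\delta+o(1)}$. By duality, every vector-valued $F$ satisfies
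$$\Big|\int F\otimes\bar u_\ell\,dQ_\xi\Big|^2\le\kappa\int|F|^2dQ_\xi.\tag{20}$$

For $z\in\mathbb C$, put $W_\ell(z)=\int\mathcal E_z(\bar u_{\le\ell})\,dQ_\xi$. The function $\bar u_{\le\ell}$ and the $Q_\xi$-law of its arguments are $\mathcal G_{\ell-1}$-measurable. Hence $W_\ell(z)$ is a martingale with $W_0=1$. Its conditional variance at step $\ell$ is
$$\sum_{j\ge1}\frac{|z|^{2j}}{j!}\Big|\int\mathcal E_z(\bar u_{<\ell})\,\bar u_\ell^{\otimes j}\,dQ_\xi\Big|^2.$$
By (20) and the identity $|\mathcal E_z(a)|^2=\mathcal E_{2\Re z}(a)e^{|z|^2|a|^2}$, this variance is at most
$$\kappa|z|^2\int|\mathcal E_z(\bar u_{<\ell})|^2e^{|z|^2|\bar u_\ell|^2}dQ_\xi\le\kappa|z|^2e^{|z|^2\rho^2}\,W_{\ell-1}(2\Re z).$$
The last factor has mean one. Therefore
$$\mathbb E|W_L(z)-1|^2\le L\kappa|z|^2e^{|z|^2\rho^2}.$$

On the support of $\beta_R$, with $R=2\pi s_1^2$, we have $|z|^2\rho^2\le4\pi^2\sigma^2+C\sigma$. The total variation of $\beta_R$ is at most $Ce^{-4\pi^2\sigma^2}$. The vector $\int\bar u\,dQ_\xi$ is predictable with norm at most one, so its inner product with $Z$ has $L^2$ norm at most one. Substituting these bounds into (7) and using (13),
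$$\mathbb E\Big|\int r_{s_1}(\bar u)\,dQ_\xi\Big|\le\lambda^{o(1)}\big(\sqrt\kappa\,e^{-2\pi^2\sigma^2}+e^{-4\pi^2\sigma^2}\big)=\lambda^{-1/2-\delta/2+o(1)}.$$
This proves (19).

Integrating the score over an intensity interval of length at most $\sqrt\lambda$ changes the law of $Y$ by $o(1)$. Steps 1 and 2, applied at both endpoints, transfer this bound to the true network. Every estimate is uniform in the network and in the root's label and input. Prop. 1 completes the proof. □
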